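\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\title{Unitary similarity up to low rank:\\ a converse of interlacing under polynomial Krylov growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
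We study when a matrix $B$ is unitarily similar to $A+UV^H$, where $A$ is a given $n\times n$ matrix, not necessarily normal, and the correction has rank $o(n)$. It is necessary that Hermitian polynomials of bounded degree in $A,A^H$ have the same inertia, up to $o(n)$, as the corresponding polynomials in $B,B^H$. We prove that this is also sufficient if the Krylov spaces generated by $A$ and $A^H$ grow polynomially. Nothing is assumed about $B$ or about norms. The criterion is a special case of an asymptotically exact min--max formula for the largest direct summand that $A$ and $B$ share up to low rank. The growth hypothesis cannot be dropped, even for tridiagonal $A$. For arbitrary large matrices of fixed quasiseparable rank we deduce that a random sample of entries, of size independent of $n$, determines the matrix with probability $1-\eps$ up to unitary similarity and a correction of rank $\eps n$. The results assert the existence of the unitary transformations and do not provide a fast algorithm for them.
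\end{abstract}

\section{Introduction}

Let $A,B\in\C^{n\times n}$, and let
\[
  \dist(A,B)=\min_{Q\ \mathrm{unitary}}\rank(QAQ^H-B)
\]be the least $k$ for which $B$ is unitarily similar to $A+UV^H$ with $U,V\in\C^{n\times k}$. We look for the invariants that decide whether this number is small compared with $n$.

Unitary similarities and low rank corrections are the two operations on which fast structured eigensolvers are built. Gemignani and Robol \cite{GR} reduce $D+UV^H$ to Hessenberg form in $O(n^2k)$ operations when $D$ is a real or unitary diagonal matrix. Their first stage produces a banded or block CMV matrix. It succeeds because the Krylov spaces generated by $D$ and $D^H$ grow linearly with the degree. For a general complex diagonal the growth is quadratic and the band widens \cite{EI,BDG}. Del Corso, Poloni, Robol and Vandebril \cite{DPRV} later showed that Hermitian and unitary plus low rank matrices are recognized by one inertia count, that of $(B-B^H)/2i$ or of $B^HB-I$. This suggests asking whether inertia counts recognize the low rank corrections of other matrices, and what role is played by the Krylov growth.

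Two cases are classical. If $A$ and $B$ are Hermitian, interlacing and its converse \cite{Th} determine $\dist(A,B)$ from the inertias of $A-\lambda I$ and $B-\lambda I$. For arbitrary matrices, Specht's theorem \cite{Sp} says that $\dist(A,B)=0$ if and only if every word in $A,A^H$ has the same trace as the same word in $B,B^H$. A correction of rank one can change a trace arbitrarily, so this test says nothing about positive distances. Spectral questions in the rank distance are considered in \cite{GlR}, and exact non-unitary similarity is characterized by ranks of pencils in \cite{DKMV}. Work on stability in the rank metric \cite{EG,BBG} produces nearby exact solutions of polynomial equations, but the changes of basis used there need not be unitary.

Let $\kappa_t(A,B)$ be the largest difference between the numbers of negative eigenvalues of $p(A,A^H)$ and $p(B,B^H)$, as $p$ ranges over the Hermitian noncommutative polynomials of degree at most $t$. It is elementary that $\kappa_t(A,B)\le 2^{t+1}\dist(A,B)$. We prove a converse. For every $e$ and $\eps$ there are $r$ and $c$ such that
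\begin{equation}\label{eq:intro}
  \dist(A,B)\le \kappa_{2r}(A,B)+\eps n+c
\end{equation}
for all $B$, provided that the Krylov spaces of $A$ and $A^H$ of degree $2\le t\le r$ have dimension at most $t^e$. If the hypothesis holds only for starting vectors in a subspace of codimension $k$, one adds $k$ to the bound. More precisely, we show that $n-\kappa_{2r}(A,B)$ is asymptotically the order of the largest direct summand common to $A$ and $B$ up to low rank.

Polynomial growth holds for complex diagonal plus low rank matrices, and also for many matrices that are far from normal in rank. Examples are block diagonal matrices with bounded blocks, banded block Toeplitz matrices, and band matrices whose diagonals are polynomial or trigonometric functions of the index. The proof uses no algebraic relation between $A$ and $A^H$. It has two stages.
\begin{description}
\item[Matching Krylov spaces] We find starting vectors whose Krylov sequences for $A$ and for $B$ have the same Gram matrix. A topological argument shows that, if no such vectors exist, a single polynomial has very different inertias on $A$ and $B$.
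\item[Reduction to block diagonal form] We fill both spaces with mutually orthogonal matched Krylov spaces of decreasing degrees. Polynomial growth ensures that each round covers a fixed fraction of what is left.
\end{description}
Packing at decreasing scales is the method of Ornstein and Weiss \cite{OW}. Elek and Grabowski \cite{EG} carried it over to Krylov spaces of almost commuting matrices, and theirs is the closest earlier argument. The new ingredients here are the exact matching of Gram matrices, which makes the transformation unitary, and a selection rule that replaces their use of commutative algebra.

A general band matrix has exponential growth, and we show that \eqref{eq:intro} can then fail. The theorem nevertheless has a consequence for every quasiseparable matrix. Up to unitary similarity and rank $\eps n$, such a matrix is a direct sum of copies of one matrix of bounded order, which can be assembled from randomly chosen diagonal blocks. This is a matrix counterpart of the theorem of Newman and Sohler \cite{NS} on hyperfinite graphs. For graphs there are finitely many small pieces and equal pieces are matched. Here all the diagonal blocks may be different.

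Section~\ref{sec:prelim} introduces the invariants and the growth condition. The main theorem is proved in Section~\ref{sec:poly}, with the first stage in Subsections~\ref{sec:forms} and~\ref{sec:match} and the second in Subsections~\ref{sec:pack} and~\ref{sec:main}. Section~\ref{sec:qs} deals with quasiseparable matrices. Section~\ref{sec:traces} gives a setting in which traces can replace inertias, and Section~\ref{sec:concl} lists open questions.

\section{Inertia and Krylov growth}\label{sec:prelim}

It costs nothing to treat several matrices at once. Thus $A=(A_1,\dots,A_d)$ is a tuple of $n\times n$ matrices and $B$ is a $d$-tuple of $N\times N$ matrices, with $d$ fixed. The reader may take $d=1$. For $N=n$ we set
$\dist(A,B)=\min_Q\max_i\rank(QA_iQ^H-B_i)$, which satisfies the triangle inequality.

\subsection{Properties of low rank corrections}

A word $w$ in the letters $x_1,x_1^*,\dots,x_d,x_d^*$ is evaluated at $A$ by substituting $A_i$ for $x_i$ and $A_i^H$ for $x_i^*$. The empty word gives the identity. Let $\mathcal P_t$ be the complex span of the words of length at most $t$, with its natural involution, and let $\mathcal H_t=\{p\in\mathcal P_t:p^*=p\}$. We put
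\[
  M_t=\dim_\C\mathcal P_t=\dim_\R\mathcal H_t<(2d)^{t+1}.
\]
The numbers of negative and positive eigenvalues of a Hermitian matrix or form $H$ are denoted by $\nu(H)$ and $\pi(H)$. If $H|_E$ is the restriction of the form to a subspace $E$, then
\begin{equation}\label{eq:cauchy}
  \nu(H|_E)\le\nu(H)\le\nu(H|_E)+\codim E .
\end{equation}

\begin{definition}
The \emph{inertia discrepancy} of degree $t$ is
\[
  \kappa_t(A,B)=\max_{p\in\mathcal H_t}\bigl[\nu(p(A))-\nu(p(B))\bigr].
\]
\end{definition}

It is nonnegative and nondecreasing in $t$. For $N=n$ it is symmetric in $A$ and $B$, because replacing $p$ by $-p-\eta$, with $\eta>0$ small, changes the sign of the bracket.

\begin{definition}\label{def:common}
A \emph{common part} of $A$ and $B$, of \emph{order} $m$ and \emph{boundary} $b$, is a tuple $C$ of $m\times m$ matrices for which there exist $P\in\C^{n\times m}$ and $P'\in\C^{N\times m}$ with orthonormal columns, and a subspace $S\subseteq\C^m$ of codimension $b$, such that
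\[
  x(A)Pz=P\,x(C)z,\qquad x(B)P'z=P'x(C)z
\]
for every letter $x$ and every $z\in S$.
\end{definition}

Complete $P$ and $P'$ to unitary matrices, after choosing a basis of $\C^m$ adapted to $S$. In the new bases $A$ and $B$ differ from direct sums $C\oplus A'$ and $C\oplus B'$ only in $b$ rows and $b$ columns. Hence a common part is a common direct summand up to corrections of rank $2b$.

\begin{lemma}\label{lem:easy}
For every $t$ the following hold.
\begin{enumerate}[(i)]
\item If $N=n$, then $\kappa_t(A,B)\le M_t\dist(A,B)$.
\item Every common part satisfies $m\le n-\kappa_t(A,B)+M_tb$.
\item If $N=n$, every common part satisfies $\dist(A,B)\le n-m+b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\rank(A_i-B_i)\le k:=\dist(A,B)$. The vectors $u$ with $(x(A)-x(B))w(A)u=0$, for all letters $x$ and words $w$ of length less than $t$, form a subspace of codimension at most $M_tk$. By induction on the length, $p(A)u=p(B)u$ on this subspace for all $p\in\mathcal P_t$. Now use \eqref{eq:cauchy}.

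(ii) Let $S_t$ consist of the $z$ with $w(C)z\in S$ for all words of length less than $t$. Then $\dim S_t\ge m-M_tb$. For $p\in\mathcal H_t$ the forms $p(A)|_{PS_t}$ and $p(B)|_{P'S_t}$ are both congruent to $p(C)|_{S_t}$. By \eqref{eq:cauchy}, $\nu(p(A))\le\nu(p(B))+n-\dim S_t$.

(iii) If $Q$ is unitary and $QP=P'$, then $QA_i-B_iQ$ vanishes on $PS$.
\end{proof}

\subsection{Matrices of polynomial growth}

For $u\in\C^n$ let $\K_t(A,u)=\{p(A)u:p\in\mathcal P_t\}$. This is the space produced by $t$ steps of the Lanczos-type process that multiplies by both $A$ and $A^H$.

\begin{definition}\label{def:growth}
We say that $A$ has \emph{growth exponent $e$ up to degree $r$, with defect $k$}, if there is a subspace $G\subseteq\C^n$ of codimension at most $k$ such that
\[
  \dim\K_t(A,u)\le t^e\qquad(u\in G,\ 2\le t\le r).
\]
A sequence $A^{(n)}$ of tuples of order $n$ has \emph{polynomial growth} if there is an $e$ such that, for every fixed $r$, this holds with defect $o(n)$.
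\end{definition}

Any polynomial bound in $t$ can be put in the form $t^e$, $t\ge2$, by increasing $e$.

\begin{lemma}\label{lem:classes}
Polynomial growth is preserved by unitary similarities and by corrections of rank $o(n)$. It holds for sequences of matrices $A$ of each of the following kinds, where all coefficients may depend on $n$.
\begin{enumerate}[(i)]
\item $A$ is block diagonal with blocks of a fixed order $s$, apart from one smaller trailing block. Here the exponent depends only on $s$, and the defect is at most $s$ in every degree.
\item $R=AA^H-\alpha_1A^HA-\alpha_2A-\alpha_3A^H-\alpha_4I$ has rank $o(n)$.
\item $A$ has a fixed bandwidth $\beta$, and the $j$-th entry of each diagonal is a polynomial of bounded degree in $j$, $\cos\alpha j$ and $\sin\alpha j$, with $\alpha$ real.
\end{enumerate}
\end{lemma}

\begin{proof}
Unitary invariance is clear. By the proof of Lemma~\ref{lem:easy}(i), a correction of rank $k$ adds at most $M_rk$ to the defect. In each of the three cases we find a subspace $G$ on which the words of length at most $t\le r$ span a space of linear maps of polynomially bounded dimension.

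(i) Let $G$ consist of the vectors that vanish on the trailing block. For $p\in\mathcal P_t$, the entries of $p(X)$ are polynomials of degree at most $t$ in the $2s^2$ real coordinates of $X\in\C^{s\times s}$. The same polynomials serve for every block, so the dimension is at most $s^2(t+1)^{2s^2}$.

(ii) Let $G$ be the common kernel of the matrices $Rw(A)$, for $w$ of length at most $r$. On $G$ the relation rewrites each word of length at most $t$ as a combination of the products $(A^H)^iA^j$ with $i+j\le t$.

(iii) Let $G$ consist of the vectors whose first and last $\beta r$ entries vanish. In the remaining columns, a word of length at most $t$ has $O(t)$ nonzero diagonals. Each is a polynomial of degree $O(t)$ in $j$, $\cos\alpha j$ and $\sin\alpha j$.
\end{proof}

Case (i) with $s=1$ covers $D+UV^H$ for any complex diagonal $D$ and any correction of rank $o(n)$. For general $s$ it covers block circulants, and hence banded block Toeplitz matrices. Case (ii) includes all matrices whose self-commutator has rank $o(n)$.

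\section{Reduction processes: The polynomial growth case}\label{sec:poly}

\subsection{Common zeros of Hermitian forms}\label{sec:forms}

The equality of two Gram matrices is a system of real quadratic equations, which we must solve exactly. The first lemma belongs to Agrachev's theory of quadratic maps, where the index of the combinations of the forms controls the topology of their common zero set (see \cite{AL}). We give a direct proof. For a Hermitian form $F$ we write $F(v)=F(v,v)$.

\begin{lemma}\label{lem:zero}
Let $F_1,\dots,F_M$, $M\ge1$, be Hermitian forms on a finite dimensional complex space $W$. Suppose that $F_\theta=\sum_j\theta_jF_j$ satisfies $\pi(F_\theta)\ge M$ for every $\theta$ in the unit sphere $\mathbb S$ of $\R^M$. Then $F_1(v)=\dots=F_M(v)=0$ for some $v\ne0$.
\end{lemma}

\begin{proof}
Fix an inner product on $W$. We first construct a continuous map $f:\mathbb S\to W$ with $F_\theta(f(\theta))>0$ for all $\theta$. By compactness, $\mathbb S$ is covered by finitely many compact sets $T_j$ with the following property: there are an open set $O_j\supseteq T_j$ and an $M$-dimensional subspace $W_j$ on which $F_\theta$ is positive definite for all $\theta\in O_j$.

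Suppose that $f$ is continuous on $\mathbb S$ and has the required property on $T=T_1\cup\dots\cup T_{j-1}$. Initially $T$ is empty and $f=0$. Choose continuous functions $\psi,\varphi\ge0$ with $\psi=1$ on $T$ and $\varphi=1$ on $T_j$, compactly supported in $\{\theta:F_\theta(f(\theta))>0\}$ and in $O_j$, respectively. There is $c>0$ such that $F_\theta(f(\theta))\ge c$ on the support of $\psi$, and $F_\theta(v)\ge c$ for unit vectors $v\in W_j$ and $\theta$ in the support of $\varphi$.

Define $a(\theta)\in W_j$ by $F_\theta(f(\theta),v)=a(\theta)^Hv$ for $v\in W_j$. Since $\dim\mathbb S<\dim_\R W_j$, a smooth approximation of $a$ has an image of measure zero. A small translation of it gives a nowhere vanishing continuous map $\tilde a:\mathbb S\to W_j$ with $\|\tilde a-a\|<c$. Put $v=i\tilde a/\|\tilde a\|$. Then $\Re(\tilde a^Hv)=0$, and so $|\Re F_\theta(f,v)|<c$. Consequently
\[
  F_\theta(\psi f+\varphi v)\ge c\psi^2+c\varphi^2-2\psi\varphi\,|\Re F_\theta(f,v)|>0
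\]
wherever $\psi$ or $\varphi$ is nonzero. The map $\psi f+\varphi v$ has the required property on $T\cup T_j$, and the construction of $f$ follows by induction.

After a small change we may assume that $f$ is smooth. The cone $\{-\lambda f(\theta):\lambda\ge0,\ \theta\in\mathbb S\}$ has measure zero, because $M<\dim_\R W$. Take $v_0$ outside it. Then
\[
  z(\lambda\theta)=\lambda f(\theta)+(1-\lambda)v_0,\qquad 0\le\lambda\le1,
\]
is continuous and nowhere zero on the unit ball of $\R^M$. The map $\Phi=(F_1(z),\dots,F_M(z))$ satisfies $\theta^T\Phi(\theta)>0$ on $\mathbb S$. By Brouwer's theorem it vanishes somewhere in the ball.
\end{proof}

If there is no common zero, the lemma gives a combination with few positive eigenvalues. That combination may have small rank, which would be of no use below. The next result removes this difficulty.

\begin{lemma}\label{lem:alt}
If the Hermitian forms $F_1,\dots,F_M$ on $W$ have no common zero $v\ne0$, then some real linear combination $F$ of them satisfies $\nu(F)\ge\dim W-M^2$.
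\end{lemma}

\begin{proof}
We use induction on $M$. For $M=0$ the hypothesis says that $W=0$. For $M\ge1$, Lemma~\ref{lem:zero} and an orthogonal change of coordinates in $\R^M$ allow us to assume $\pi(F_M)\le M-1$. Let $W_0$ be the kernel of $F_M$ and $W_-$ its negative eigenspace. The forms $F_1,\dots,F_{M-1}$ have no common nontrivial zero in $W_0$. Hence a combination $F'$ of them is negative definite on a subspace $W_1\subseteq W_0$ of codimension at most $(M-1)^2$ in $W_0$.

On $W_-\oplus W_1$ the form $F_M$ is negative semidefinite with kernel $W_1$. Therefore $F'+\lambda F_M$ is negative definite there for large $\lambda$. The codimension of this subspace is at most $M-1+(M-1)^2\le M^2$.
\end{proof}

\subsection{Existence of matched Krylov spaces}\label{sec:match}

\begin{definition}
A nonzero pair $(u,v)\in\C^n\times\C^N$ is \emph{$t$-matched} if $u^Hp(A)u=v^Hp(B)v$ for every $p\in\mathcal H_{2t}$.
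\end{definition}

For such a pair $\|p(A)u\|=\|p(B)v\|$ for all $p\in\mathcal P_t$. In particular $u$ and $v$ are both nonzero, and
\begin{equation}\label{eq:iso}
  p(A)u\longmapsto p(B)v
\end{equation}
is a well defined isometry of $\K_s(A,u)$ onto $\K_s(B,v)$ for each $s\le t$. We fix a number $0<\delta<1$, to be chosen later.

\begin{definition}
A \emph{packing} is a finite family of triples $(u_l,v_l,t_l)$, called \emph{tiles}, such that $(u_l,v_l)$ is $t_l$-matched, the spaces $\K_{t_l}(A,u_l)$ are mutually orthogonal, and so are the spaces $\K_{t_l}(B,v_l)$. Write $\gamma_l(s)=\dim\K_s(A,u_l)$. The \emph{order} of the packing is $m=\sum_l\gamma_l(t_l)$. The packing has \emph{collar} $h\ge1$ if, for every $l$, we have $h\le t_l$, the pair $(u_l,v_l)$ is $(t_l+h)$-matched, and
\[
  \gamma_l(t_l+h)-\gamma_l(t_l-h)\le\delta\,\gamma_l(t_l).
\]
\end{definition}

A packing with collar $h$ also has every smaller collar. Given a packing with collar $\rho$, put
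\[
  \X=\bigoplus_l\K_{t_l}(A,u_l),\qquad \X^\pm=\sum_l\K_{t_l\pm\rho}(A,u_l),
\]
and define $\Y,\Y^\pm$ in the same way from $B$ and the $v_l$. The maps \eqref{eq:iso} combine into an isometry $\Omega$ of $\X$ onto $\Y$, which carries $\X^-$ onto $\Y^-$.

\begin{lemma}\label{lem:match}
Consider a packing of order $m$ with collar $\rho$. Let $E$ have codimension $c_1$ in $(\X^+)^\perp$, and let $E'$ have codimension $c_2$ in $(\Y^+)^\perp$. If
\[
  c_1+c_2+(1+2\delta)m<n-\kappa_{2\rho}(A,B)-M_{2\rho}^2,
\]
then $E\times E'$ contains a $\rho$-matched pair.
\end{lemma}

\begin{proof}
Suppose that it does not. Apply Lemma~\ref{lem:alt} to the forms $u^Hp(A)u-v^Hp(B)v$ on $E\times E'$, with $p$ running through a basis of $\mathcal H_{2\rho}$. We obtain $p\in\mathcal H_{2\rho}$ with
\begin{equation}\label{eq:sep}
  \nu(p(A)|_E)+\pi(p(B)|_{E'})\ge\dim E+\dim E'-M_{2\rho}^2 .
\end{equation}
Adding a small real constant to $p$ preserves \eqref{eq:sep}, so we may assume that $p(A)|_{\X^-}$ is nonsingular.

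If $z\in\X^-$ and $w$ has length at most $\rho$, then $w(A)z\in\X$ and $\Omega w(A)z=w(B)\Omega z$. Every word of length at most $2\rho$ has the form $w_1^*w_2$ with $w_1,w_2$ of length at most $\rho$. Hence $z^Hp(A)z=(\Omega z)^Hp(B)\Omega z$ on $\X^-$, and
\begin{equation}\label{eq:old}
  \nu(p(A)|_{\X^-})+\pi(p(B)|_{\Y^-})=\dim\X^- .
\end{equation}
Both $\X^-$ and $p(A)\X^-$ lie in $\X^+$, which is orthogonal to $E$. The form $p(A)$ is therefore block diagonal on $E\oplus\X^-$. The same holds for $p(B)$ on $E'\oplus\Y^-$. Adding \eqref{eq:sep} and \eqref{eq:old}, we find
\[
  \nu(p(A))+\pi(p(B))\ge\dim E+\dim E'+\dim\X^--M_{2\rho}^2 .
\]
By the collar condition,
\[
  \dim\X^++\dim\Y^+-\dim\X^-\le\sum_l\bigl[2\gamma_l(t_l+\rho)-\gamma_l(t_l-\rho)\bigr]\le(1+2\delta)m .
\]
Thus
\[
  \nu(p(A))+\pi(p(B))\ge n+N-c_1-c_2-(1+2\delta)m-M_{2\rho}^2>N+\kappa_{2\rho}(A,B).
\]
Since $\pi(p(B))\le N-\nu(p(B))$, this contradicts the definition of $\kappa_{2\rho}$.
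\end{proof}

\subsection{Extending a packing}\label{sec:pack}

A tile of degree $t$ covers $\gamma(t)$ dimensions, but making later tiles of similar degree orthogonal to it costs about $\gamma(2t)$ linear conditions. We need the two numbers to be comparable. Polynomial growth does not ensure this for a given vector at a given degree, and Lemma~\ref{lem:match} gives no control over the vector that it produces. We therefore always select a matched pair of \emph{maximal} growth, and lower the degree whenever this maximum drops sharply.

In this subsection $A$ has growth exponent $e\ge1$ up to degree $r$, with defect $k$ and subspace $G$. Put $K=16^e$, and define the \emph{deficit} of a packing of order $m$ by
\[
  \Delta=n-\kappa_{2r}(A,B)-M_{2r}^2-k-2\delta n-m .
\]

\begin{lemma}\label{lem:round}
Let $h\ge8K/\delta$ be a power of $2$ with $\rho:=h^4\le r$. A packing with collar $\rho$ and deficit $\Delta>0$ can be extended to a packing with collar $h$ and deficit at most $(1-\frac1{2K})\Delta$. The added tiles have dimension at most $r^e$.
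\end{lemma}

\begin{proof}
The symbols $m,\Delta,\X^+,\Y^+$ refer throughout to the given packing. We update two subspaces $E,E'$, a degree $s$ and a counter $c$, starting from
\[
  E=G\cap(\X^+)^\perp,\qquad E'=(\Y^+)^\perp,\qquad s=\rho,\qquad c=0 .
\]
For the current subspaces define
\[
  g(t)=\max\{\dim\K_t(A,u):(u,v)\in E\times E'\text{ is $\rho$-matched}\}.
\]
As long as $2c<\Delta$, perform one of the following steps.
\begin{enumerate}[(a)]
\item If $g(s)>Kg(s/4)$, replace $s$ by $s/4$.
\item Otherwise choose a pair $(u,v)$ that attains $g(s/4)$, and write $\gamma(t)=\dim\K_t(A,u)$. Add a tile $(u,v,t)$, with $t\in[s/4,s/2]$ specified below. Replace $E$ by $E\cap\K_s(A,u)^\perp$, $E'$ by $E'\cap\K_s(B,v)^\perp$, and $c$ by $c+\gamma(s)$.
\end{enumerate}

\emph{Matched pairs are available.} Since $s\le\rho$, both Krylov spaces in (b) have dimension $\gamma(s)$. The codimensions in Lemma~\ref{lem:match} thus satisfy $c_1\le k+c$ and $c_2\le c$. While $2c<\Delta$ we have
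\[
  c_1+c_2+(1+2\delta)m<k+\Delta+m+2\delta n=n-\kappa_{2r}(A,B)-M_{2r}^2 .
\]
As $\rho\le r$, that lemma applies. So $g$ is defined and $g\ge1$.

\emph{The degree stays large.} We claim that
\[
  g(s)\le(s^2/\rho)^e
\]
throughout the loop. Initially this is the growth hypothesis. Step (b) shrinks $E\times E'$ and cannot increase $g$. Step (a) divides the right side by $K$ and the left side by more than $K$. This proves the claim, and $g\ge1$ gives $s\ge\sqrt\rho=h^2$. In particular $s/(8h)$ is an integer and (a) occurs finitely often. Each step (b) increases $c$, so the loop ends.

\emph{The new tiles have collar $h$.} In step (b),
\begin{equation}\label{eq:doubling}
  \gamma(s)\le g(s)\le Kg(s/4)=K\gamma(s/4).
\end{equation}
Divide $[s/4,s/2]$ into $s/(8h)\ge h/8\ge K/\delta$ intervals of length $2h$. On one of them $\gamma$ increases by at most $\delta\gamma(s)/K\le\delta\gamma(s/4)$. Take $t$ to be its midpoint. Then $h\le t$, $t+h\le\rho$, and $\gamma(t+h)-\gamma(t-h)\le\delta\gamma(t)$.

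\emph{The tiles are orthogonal.} If $u'\perp\K_{t+t'}(A,u)$, then $\K_{t'}(A,u')\perp\K_t(A,u)$. A new tile has degree at most $\rho$ and its starting vector is orthogonal to $\X^+$, so it is orthogonal to the given tiles. If it is created at degree $s$, then it and all later tiles have degree at most $s/2$, and the update of $E$ makes the later ones orthogonal to it. The same reasoning applies to $B$.

At the end $c\ge\Delta/2$. By \eqref{eq:doubling} each new tile has dimension $\gamma(t)\ge\gamma(s)/K$. The order has therefore increased by at least $c/K\ge\Delta/(2K)$.
\end{proof}

\subsection{Representing the common part}\label{sec:main}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $e\ge1$ and $0<\eps\le1/2$ there is an integer $r=r(e,\eps)$ with the following property. Let $A$, of order $n$, have growth exponent $e$ up to degree $r$ with defect $k$, and let $B$ be arbitrary. Then $A$ and $B$ have a common part $C$ whose order $m$ and boundary $b$ satisfy
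\[
  b\le\eps n,\qquad m-b\ge n-\kappa_{2r}(A,B)-k-\eps n-M_{2r}^2 .
\]
Moreover, $C$ is block diagonal with blocks of order at most $r^e$. If $B$ has order $n$, then
\begin{equation}\label{eq:main}
  \frac{\kappa_{2r}(A,B)}{M_{2r}}\le\dist(A,B)\le\kappa_{2r}(A,B)+k+\eps n+M_{2r}^2 .
\end{equation}
One can take $\log r\le\eps^{-c_e}$, where $c_e$ depends only on $e$.
\end{theorem}

\begin{proof}
Let $\delta=\eps/4$ and $K=16^e$. Let $h_0$ be the least power of $2$ with $h_0\ge8K/\delta$, and put
\[
  h_j=h_{j-1}^4,\qquad L=\lceil2K\log(1/\delta)\rceil,\qquad r=h_L .
\]
Then $\log r=4^L\log h_0$, which has the stated bound.

The empty packing has collar $h_L$ and deficit at most $n$. Apply Lemma~\ref{lem:round} with $h=h_{L-1},\dots,h_0$ in turn, stopping early if the deficit ceases to be positive. The resulting packing has collar $1$ and deficit at most $(1-\frac1{2K})^Ln\le\delta n$. Its order satisfies
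\[
  m\ge n-\kappa_{2r}(A,B)-k-3\delta n-M_{2r}^2 .
\]
Form $P$ from orthonormal bases of the spaces $\K_{t_l}(A,u_l)$, and let $P'=\Omega P$. Let $C$ be the direct sum of the compressions of $A$ to these spaces, and define $S$ by
\[
  PS=\bigoplus_l\K_{t_l-1}(A,u_l).
\]
A letter maps $\K_{t_l-1}(A,u_l)$ into $\K_{t_l}(A,u_l)$, and \eqref{eq:iso} intertwines this action with the corresponding one for $B$. So the identities of Definition~\ref{def:common} hold. The collar condition gives $b=\codim S\le\delta m\le\delta n$, and the bound on $m-b$ follows. Finally, \eqref{eq:main} follows from parts (i) and (iii) of Lemma~\ref{lem:easy}.
\end{proof}

The coefficient of $\kappa_{2r}$ in the theorem is $1$, the same as in Lemma~\ref{lem:easy}(ii). The two bounds therefore meet in the limit.

\begin{corollary}[Min--max formula]\label{cor:minmax}
Let $A^{(n)}$ have polynomial growth, and let $B^{(n)}$ be any sequence. Then
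\[
  \max\ \liminf_{n\to\infty}\frac{m_n}{n}
  =1-\lim_{t\to\infty}\limsup_{n\to\infty}\frac{\kappa_t(A^{(n)},B^{(n)})}{n},
\]
where the maximum is over all sequences of common parts, of orders $m_n$, with boundary $o(n)$. If $B^{(n)}$ has order $n$, then
\[
  \dist(A^{(n)},B^{(n)})=o(n)
  \iff
  \kappa_t(A^{(n)},B^{(n)})=o(n)\ \text{ for every }t .
\]
\end{corollary}

\begin{proof}
Let $\kappa$ denote the double limit, which exists by monotonicity in $t$. Lemma~\ref{lem:easy}(ii) gives $\liminf m_n/n\le1-\kappa$. For each $\eps$ and all large $n$, Theorem~\ref{thm:main} gives a common part with boundary at most $\eps n$ and order at least $(1-\kappa-2\eps)n$. Letting $\eps$ tend to zero slowly enough with $n$ proves the formula. The equivalence follows from Lemma~\ref{lem:easy}(i) and \eqref{eq:main}.
\end{proof}

\begin{remark}
Taking $B=A$ shows that a sequence of polynomial growth can be unitarily reduced to block diagonal form, with blocks of order independent of $n$, at the price of a correction of rank $\eps n$. This is the form in which the band reduction of \cite{GR} persists when the growth is no longer linear.
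\end{remark}

\section{Reduction processes: The quasiseparable case}\label{sec:qs}

In this section $d=1$. A matrix has \emph{quasiseparable rank} at most $k$ if all its submatrices $A[1{:}i,\,i{+}1{:}n]$ and $A[i{+}1{:}n,\,1{:}i]$ have rank at most $k$. Matrices of bandwidth $k$ are examples. No growth condition is assumed.

\subsection{From quasiseparable to periodic}

We use the uniform law of large numbers of Vapnik and Chervonenkis \cite{VC}, together with the fact that semialgebraic families have finite VC dimension \cite[Chapter 10]{Mat}. They give the following statement.

\begin{theorem}[Vapnik--Chervonenkis]\label{thm:vc}
Let $\Sigma\subseteq\R^a\times\R^{a'}$ be semialgebraic, with fibers $\Sigma_y\subseteq\R^{a'}$, and let $\eta>0$. There is a number $q$, depending only on $\Sigma$ and $\eta$, with the following property. For every probability measure $\mu$ on $\R^{a'}$ and every independent sample from $\mu$ of size at least $q$, with probability at least $1-\eta$, the fraction of sample points in $\Sigma_y$ is within $\eta$ of $\mu(\Sigma_y)$ for all $y$.
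\end{theorem}

\begin{theorem}\label{thm:sample}
For every $k\ge1$ and $0<\eps<1$ there are integers $s,q,n_0$ such that the following holds for every matrix $A$ of order $n\ge n_0$ and quasiseparable rank at most $k$. Choose $q$ of its $\lfloor n/s\rfloor$ consecutive $s\times s$ diagonal blocks, independently and uniformly, and let $C$ be their direct sum. With probability at least $1-\eps$ there is a unitary $Q$ such that
\[
  QAQ^H=\underbrace{C\oplus\dots\oplus C}_{\lfloor n/(qs)\rfloor}\ \oplus\ 0\ +\ UV^H,
  \qquad\rank(UV^H)\le\eps n .
\]
\end{theorem}

\begin{proof}
Put $\eta=\eps/4$, $s=\lceil2k/\eta\rceil$ and $\ell=\lfloor n/s\rfloor$. Let $T_1,\dots,T_\ell$ be the diagonal blocks, and let $A'=T_1\oplus\dots\oplus T_\ell\oplus0$, of order $n$. The part of $A$ below each $T_i$, and the part to its right, have rank at most $k$. Hence
\[
  \rank(A-A')\le2k\ell+s\le\eta n+s .
\]
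By Lemma~\ref{lem:classes}(i), $A'$ has a growth exponent $e$ depending only on $s$, with defect $s$. Let $r=r(e,\eta)$.

The sets $\{X\in\C^{s\times s}:\nu(p(X))\ge j\}$, for $p\in\mathcal H_{2r}$ and $1\le j\le s$, are the fibers of one semialgebraic set. Take $q$ from Theorem~\ref{thm:vc}, and let $\mu$ be the uniform distribution on $T_1,\dots,T_\ell$. Summing over $j$, we get, with probability at least $1-\eta$,
\[
  \Bigl|\frac1q\,\nu(p(C))-\frac1\ell\sum_{i=1}^\ell\nu(p(T_i))\Bigr|\le s\eta
  \qquad\text{for all }p\in\mathcal H_{2r}.
\]
Let $B=C\oplus\dots\oplus C\oplus0$ be as in the statement. It contains $\lfloor\ell/q\rfloor$ copies of $C$, and $\nu(p(C))\le qs$. Therefore
\[
  \nu(p(A'))\le\frac\ell q\,\nu(p(C))+\eta n+s\le\nu(p(B))+qs+\eta n+s .
\]
By \eqref{eq:main} and the triangle inequality,
\[
  \dist(A,B)\le3\eta n+(q+3)s+M_{2r}^2 .
\]
This is at most $\eps n$ once $n$ exceeds a bound depending only on $k$ and $\eps$.
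\end{proof}

Only $qs^2$ entries of $A$ are inspected, and the displayed similarity is an exact identity. In particular, two matrices of bounded quasiseparable rank can each be replaced by such a periodic matrix while changing their distance by at most $2\eps n$.

\begin{remark}
Consider two random matrices of the same fixed bandwidth, whose entries in the band are independent with one common law. Their diagonal blocks are samples from the same measure, so the proof above shows that their distance is $o(n)$ in probability. No moment assumption is needed.
\end{remark}

\subsection{The growth condition cannot be dropped}

Cutting a matrix into blocks changes its rank structure only slightly, but it can change the inertia of polynomials of large degree considerably. For this reason the last proof does not extend Corollary~\ref{cor:minmax} to all band matrices. In fact the extension is false.

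\begin{theorem}\label{thm:counter}
Let $A$ be the $n\times n$ tridiagonal matrix with zero diagonal, $a_{j,j+1}=1$ and $a_{j+1,j}=\tau_j:=2^{-2^j}$. There is a matrix $B\in\C^{n\times n}$ with
\[
  \kappa_t(A,B)\le t+2^t\ \text{ for all }t,\qquad \dist(A,B)>n/4 .
\]
\end{theorem}

\begin{proof}
Let $p\ne0$ have degree $t<n$. Then $p(A)$ has bandwidth at most $t$, and only words of length $t$ contribute to its entry $(i,i+t)$. Number the letters of such a word from $0$ to $t-1$, and let $J$ be the set of positions of $x^*$. The entry $(i,i+t)$ of this word is
\[
  \prod_{l\in J}\tau_{i+l}=\tau_i^{\,\sum_{l\in J}2^l}.
\]
Distinct words give distinct exponents. So the entry $(i,i+t)$ of $p(A)$ equals $\phi(\tau_i)$ for a nonzero polynomial $\phi$ of degree less than $2^t$, and it vanishes for fewer than $2^t$ indices $i$. These entries form the diagonal of a triangular submatrix of order $n-t$. Hence $\dim\ker p(A)\le t+2^t$.

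Fix $t<n$ and a point $p_0$ of the unit sphere of $\mathcal H_t$. For $(p,X)$ near $(p_0,A)$, continuity of eigenvalues gives
\[
  \nu(p_0(A))\le\nu(p(X))\le\nu(p_0(A))+t+2^t .
\]
By compactness of the sphere, $\kappa_t(A,B)\le t+2^t$ for all $B$ in a neighborhood of $A$. For $t\ge n$ the inequality is trivial, so one neighborhood serves for all $t$.

The matrices $QAQ^H+R$, with $Q$ unitary and $\rank R\le k$, form a semialgebraic set of real dimension at most $n^2+2k(2n-k)$. For $k=\lfloor n/4\rfloor$ this is less than $2n^2$. The neighborhood therefore contains a matrix $B$ outside this set.
\end{proof}

\section{Traces in place of inertias}\label{sec:traces}

Under a nondegeneracy condition the inertias are determined by normalized traces. Corollary~\ref{cor:minmax} then takes the form of Specht's theorem.

Let $A^{(n)}$ and $B^{(n)}$ be tuples of order $n$ with uniformly bounded norms. Suppose that $\frac1n\tr w(A^{(n)})$ and $\frac1n\tr w(B^{(n)})$ converge to the same limit for every word $w$. For each Hermitian $p$, the eigenvalue distributions of $p(A^{(n)})$ and $p(B^{(n)})$ then converge to the same compactly supported measure $\mu_p$.

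\begin{theorem}\label{thm:trace}
In this setting, assume that $A^{(n)}$ has polynomial growth. Assume also that $p(A^{(n)})$ and $p(B^{(n)})$ have rank $o(n)$ whenever $\mu_p$ has an atom at $0$. Then $\dist(A^{(n)},B^{(n)})=o(n)$.
\end{theorem}

\begin{proof}
Fix $t$. The $p\in\mathcal H_t$ for which both ranks are $o(n)$ form a subspace $\mathcal Z$. By considering a basis, we see that the ranks are $o(n)$ uniformly on $\mathcal Z$. Let $\mathcal Z'$ be a complement.

If $\kappa_t(A^{(n)},B^{(n)})$ is not $o(n)$, then along a subsequence there are $p_n\in\mathcal Z'$ of unit norm with $\nu(p_n(A^{(n)}))-\nu(p_n(B^{(n)}))\ge cn$, where $c>0$. We may assume $p_n\to p$. Since $p\notin\mathcal Z$, the measure $\mu_p$ has no atom at $0$. By boundedness, the eigenvalue distributions of $p_n(A^{(n)})$ and $p_n(B^{(n)})$ converge to $\mu_p$. Both negative indices, divided by $n$, thus tend to $\mu_p((-\infty,0))$, a contradiction. Corollary~\ref{cor:minmax} completes the proof.
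\end{proof}

As an application we obtain a uniqueness theorem of Stone--von Neumann type, in which one low rank displacement equation determines a pair of unitary matrices. Let $Z_n$ be the cyclic shift, with $Z_ne_j=e_{j+1}$ for $j<n$ and $Z_ne_n=e_1$.

\begin{corollary}
Let $\omega$ be a fixed complex number of modulus $1$ that is not a root of unity. Let $X_n,Y_n$ be unitary of order $n$, with $\rank(X_nY_n-\omega Y_nX_n)=o(n)$. Then there are unitary matrices $Q_n$ such that
\[
  Q_nX_nQ_n^H-\diag(\omega,\omega^2,\dots,\omega^n)
  \qquad\text{and}\qquad
  Q_nY_nQ_n^H-Z_n
\]
both have rank $o(n)$.
\end{corollary}

\begin{proof}
The model pair satisfies the hypothesis with rank at most one, so what follows applies to it as well. On $\ell^2(\mathbb Z^2)$ define $\mathsf Xe_{i,j}=e_{i+1,j}$ and $\mathsf Ye_{i,j}=\omega^{-i}e_{i,j+1}$. Then $\mathsf{XY}=\omega\mathsf{YX}$. Using this relation and unitarity, a word of length at most $t$ reduces to $\omega^c\mathsf X^a\mathsf Y^b$ with $|a|+|b|\le t$. The same reduction is valid for $(X_n,Y_n)$ up to rank $o(n)$. This proves polynomial growth.

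Conjugation by $X_n$ or by $Y_n$ multiplies $X_n^aY_n^b$ by $\omega^b$ or $\omega^{-a}$, up to a bounded matrix of rank $o(n)$. Hence $\frac1n\tr X_n^aY_n^b\to0$ unless $a=b=0$. It follows that all normalized traces converge, and that $\mu_p$ is the spectral measure of $p(\mathsf X,\mathsf Y)$ at any basis vector $e_{i,j}$.

The operators $\mathsf X^a\mathsf Y^b$ are linearly independent. So if $p(\mathsf X,\mathsf Y)=0$, then $p(X_n,Y_n)$ has rank $o(n)$. Otherwise we use the argument of Delyon and Souillard \cite{DS}. The equation $p(\mathsf X,\mathsf Y)f=0$ expresses each value of $f$ through values at lexicographically smaller sites within a bounded distance. The restrictions of its solutions to an $L\times L$ box therefore form a space of dimension $O(L)$. If $\Pi$ and $\chi$ are the orthogonal projections on the kernel and on the box, then
\[
  L^2\mu_p(\{0\})=\tr(\chi\Pi\chi)\le\rank(\chi\Pi)=O(L).
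\]
Thus $\mu_p(\{0\})=0$, and Theorem~\ref{thm:trace} applies with $d=2$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

For matrices of polynomial Krylov growth, the inertias of Hermitian polynomials are complete invariants for unitary similarity up to rank $o(n)$, and their discrepancy measures exactly the part that two matrices do not share. Through this result, every large matrix of bounded quasiseparable rank is described, up to unitary similarity and rank $\eps n$, by boundedly many of its entries.

Several questions remain. The constants in Theorem~\ref{thm:main} are very large, and we do not know whether $r$ can be taken polynomial in $1/\eps$. The matched vectors come from Brouwer's theorem, so an efficient and stable computation of $Q$ would require a different construction. Finally, Theorem~\ref{thm:counter} concerns polynomials with scalar coefficients. It leaves open whether the inertias of polynomials with matrix coefficients classify all quasiseparable matrices.

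\end{document}
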